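# Rigidity of EM Fixed Points for Gaussian Mixtures with Unknown Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the critical points of the Gaussian mixture likelihood with unknown weights, means and covariances, for every sample, dimension and number of components. Each sample determines a finite dictionary of Gaussians, from which all critical mixtures of all orders take their components. Consequently the likelihood has finitely many critical values, and the critical mixtures form finitely many polytopes along which only the weights move. Such motion does occur: a sample of five points in the plane has a continuum of critical mixtures. For a given number $k$ of distinct components, the critical points are finite in number for every univariate sample with at least $2k-1$ distinct values, and for almost every sample with more observations than parameters. With twice as many observations as parameters, they are almost surely nondegenerate. The dictionary theorem also holds for the diagonal, spherical, tied and ridge-regularized versions of EM. Its proof combines Ax's theorem on exponentials with a valuation argument that eliminates the weights and normalizing constants.

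## 1 Introduction

Fitting a mixture of Gaussians by the EM algorithm [6] is a standard step in clustering, density estimation and many other tasks [17]. When each component has its own unknown covariance, the likelihood is unbounded [5], so estimators are defined as roots of the likelihood equations [22]. In practice one runs EM from many starting points, with several numbers of components, and compares the roots that it finds. It is therefore basic to know what the set of roots looks like, and in particular whether it is finite.

For algebraic statistical models, the critical points of the likelihood of generic data are counted by the maximum likelihood degree [3]. Améndola, Drton and Sturmfels [1] showed that this theory does not apply to Gaussian mixtures. Even for two univariate components, the critical points are transcendental functions of the data, and their number is unbounded as the sample grows. Their results leave open whether the number is finite for a given sample. Global analyses of EM mostly concern the population likelihood with known covariances. They give convergence for two balanced components [29], and bad local maxima for three or more [12].

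A related finiteness problem was solved recently. Wang [26] proved that a homoscedastic Gaussian mixture *density* has finitely many modes, by applying Ax's theorem [2] along a hypothetical curve of them. Okuno [18] and Améndola and Rodriguez [30] established finiteness for unequal covariances. These results imply that the nonparametric maximum likelihood estimator (NPMLE) of a location mixture has finite support. In all of this work the covariances are given. In the likelihood equations, by contrast, every component moves and carries an unknown normalizing constant.

In Section 2 we show that the means and covariances at a critical point are rigid, with no assumption on the sample. Only finitely many Gaussians can appear as components, even when the number of components is allowed to vary. We also give a sample for which the weights are not rigid, so that unconditional finiteness of the critical set is false. To our knowledge, these are the first results that determine the structure of the critical set for arbitrarily many components with unknown covariances.

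In Section 3 we give conditions under which the weights are determined as well, and under which the Hessian is nonsingular. Section 4 lists the variants of EM that are covered. All proofs are in the Appendix.

## 2 Fixed points and finite dictionaries

In this section we fix a sample $x_1,\dots,x_n\in\mathbf R^d$, in which points may repeat. A *Gaussian* is a pair $g=(\mu,\Sigma)$ with $\mu\in\mathbf R^d$ and $\Sigma$ positive definite, and $\varphi_g$ is its density. A mixture of order $k$ has parameter $\eta=(w_j,g_j)_{j=1}^k$, where $w_j>0$ and $\sum_jw_j=1$. Its density and log-likelihood are
$$
f_\eta=\sum_{j=1}^kw_j\varphi_{g_j},\qquad \ell(\eta)=\sum_{i=1}^n\log f_\eta(x_i).
$$
Put $p_{ij}=\varphi_{g_j}(x_i)/(nf_\eta(x_i))$. Differentiation shows that $\eta$ is a critical point of $\ell$ exactly when, for every $j$,
$$
\sum_ip_{ij}=1,\qquad \mu_j=\sum_ip_{ij}x_i,\qquad \Sigma_j=\sum_ip_{ij}(x_i-\mu_j)(x_i-\mu_j)^\top. \tag{1}
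$$
These are also the fixed point equations of EM.

**Continua of critical points.** Splitting a component into two identical copies produces a segment of critical points with the same density. We therefore call $\eta$ *non-trivial* if $g_1,\dots,g_k$ are distinct. One might expect the non-trivial critical points to be finite in number. This is false in general.

**Proposition 1.** *Let the sample consist of the five points $(0,0)$ and $(\pm1,\pm1)$ in $\mathbf R^2$. The log-likelihood of order $k=4$ has a segment of non-trivial critical points, with pairwise different mixture densities.*

In this example the four Gaussians stay in place and only their weights change. We will show that no other kind of motion is possible. The next two definitions let us treat all orders, and several versions of EM, together.

**Definition 1 (Stationary Gaussian).** A *covariance rule* is an affine map $\Phi$ from the symmetric $d\times d$ matrices to themselves. Given $F\in(0,\infty)^n$ and a Gaussian $g=(\mu,\Sigma)$, put
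$$
p_i=\frac{\varphi_g(x_i)}{nF_i},\qquad S(g,F)=\sum_ip_i(x_i-\mu)(x_i-\mu)^\top .
$$
We say that $g$ is *stationary for $F$* if
$$
\sum_ip_i=1,\qquad \mu=\sum_ip_ix_i,\qquad \Sigma=\Phi\big(S(g,F)\big). \tag{2}
$$

**Definition 2 (Fixed point).** Let $G$ be a Borel probability measure on the set of Gaussians. Its *fitted vector* is $F_G=\big(\int\varphi_g(x_i)\,dG(g)\big)_{i=1}^n$. We call $G$ a *fixed point* if $F_G$ is finite and $G$-almost every $g$ is stationary for $F_G$.

When $\Phi$ is the identity, the finitely supported fixed points are exactly the mixing measures of the critical points (1). Our main result is the following.

**Theorem 1.** *For every sample and every covariance rule, there are a finite set $\mathcal D$ of Gaussians and a finite set $\mathcal F\subset(0,\infty)^n$ such that every fixed point $G$ is supported on $\mathcal D$ and has $F_G\in\mathcal F$. Each of the two sets has at most $2^{Cn^4}d^{Cn^2}$ elements, where $C$ is an absolute constant.*

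We call $\mathcal D$ the *dictionary* of the sample. It does not depend on the number of components.

The proof follows the scheme of [26, 18]: along a curve of solutions, the exponents would be algebraic over their exponentials, which Ax's theorem forbids. For modes of a density, this algebraicity can be read off from the ridgeline formula [21]. There is no such formula for (1). After the exponentials are frozen, the weights and the constants $\sqrt{\det\Sigma_j}$ still satisfy a coupled polynomial system, which could have curves of solutions for special data. The new step, Lemma 2, shows that the $p_{ij}$ cannot move along such a curve.

Once the components and the fitted vector are fixed, the remaining conditions on the weights are linear. This gives the shape of the whole critical set.

**Corollary 1.** *The fixed points form a finite disjoint union of convex polytopes in the simplex of probability measures on $\mathcal D$, and the fitted vector is constant on each polytope. In particular, for $\Phi$ the identity, the log-likelihoods of all orders together have finitely many critical values, and there is no non-trivial critical point of order $k>|\mathcal D|$.*

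**Mixtures with a common covariance.** A shared unknown covariance is not described by a covariance rule, because its update involves the weights. Fix $\varepsilon\ge0$. We call $G$ a *tied fixed point* if it is concentrated on Gaussians with one covariance $\Sigma$, the first two equations in (2) hold for $F=F_G$ and $G$-almost every $g$, and
$$
\Sigma=\varepsilon I+\int S(g,F_G)\,dG(g). \tag{3}
$$
For $\varepsilon=0$ and finite support, these are the likelihood equations of the common-covariance model. Here a change of weights could in principle move $\Sigma$. An additional positivity argument rules this out.

**Theorem 2.** *For every sample and every $\varepsilon\ge0$, there is a finite set of Gaussians that supports all tied fixed points, and these have finitely many fitted vectors.*

## 3 Finiteness and nondegeneracy of critical points

We now return to the equations (1), with a given order $k$. The number of free parameters is
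$$
m=\tfrac12k(d+1)(d+2)-1 .
$$
"Almost every sample" refers to Lebesgue measure on $\mathbf R^{nd}$. Such statements hold with probability one whenever the observations have a joint density, whether or not the model is well specified.

**Finiteness.** By Theorem 1, infinitely many critical points can arise only from a linear dependence among the vectors $(\varphi_{g_j}(x_i))_{i=1}^n$. The next theorem lists cases in which this is impossible.

**Theorem 3.** *The log-likelihood of order $k$ has finitely many non-trivial critical points*

*(a) for every sample in $\mathbf R$ with at least $2k-1$ distinct values;*

*(b) for almost every sample in $\mathbf R^d$, if $n>m$;*

*(c) for every sample in $\mathbf R^d$, if $k\le2$.*

**Nondegeneracy.** An isolated critical point may still have a singular Hessian, in which case EM can converge sublinearly. For moderately large samples this almost never happens.

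**Theorem 4.** *If $n\ge2m$, then for almost every sample the Hessian of $\ell$ is nonsingular at every non-trivial critical point of order $k$.*

**Corollary 2.** *For such a sample, each non-trivial critical point is of one of two kinds. Either it is a strict local maximum to which EM converges locally at a linear rate, or the Jacobian of the EM map there has an eigenvalue larger than one.*

Theorems 3(b) and 4 use the fact that a nonzero analytic function is almost surely nonzero at a random point. Chwialkowski et al. [4] use this fact to separate two fixed measures by evaluating their analytic embeddings at random locations. Our functions depend on the sample, so we need its uniform version for finite-dimensional families, due to Sontag [25] and Amir et al. [31]. We do not know whether the lower bounds on $n$ in these two statements can be removed. Theorems 1 and 2 need no such bound.

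**Other results.** Generic behavior has been studied for the NPMLE with known covariances. Polyanskiy and Sellke [20] prove nondegeneracy of a univariate $k$-atomic NPMLE when $n>(2k+2)^2$; see also [11]. In higher dimensions the NPMLE can fail to be unique, again through a segment of weights [24], but it is almost surely unique [27]. Those results concern the global maximizer of a concave problem. Ours concern all critical points of a nonconcave one, saddles included.

## 4 Examples

**Versions of EM.** The table lists common covariance updates, with a ridge term $\varepsilon\ge0$. The first four rows are the covariance types offered by scikit-learn [19].

| Model | Covariance update | Finite dictionary |
|---|---|---|
| Full | $\Phi(S)=S+\varepsilon I$ | Theorem 1 |
| Diagonal | $\Phi(S)=\operatorname{diag}(S)+\varepsilon I$ | Theorem 1 |
| Spherical | $\Phi(S)=(d^{-1}\operatorname{tr}S+\varepsilon)I$ | Theorem 1 |
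| Tied | equation (3) | Theorem 2 |
| Known | $\Phi(S)=\Sigma_0$ | Theorem 1 |

In each case, every run of EM that converges to positive weights and positive definite covariances takes its limiting components from one finite list. The list depends on neither the initialization nor $k$. We make no claim about runs in which a covariance collapses.

**Known covariance.** Every homoscedastic location NPMLE is a fixed point for the last rule in the table, by its first-order conditions [24]. Theorem 1 thus recovers the finite support theorem of [26], and gives one finite set that supports all stationary mixing measures.

**A family without rigidity.** Consider a binary sample with mean $\bar x\in(0,1)$. Every mixture of Bernoulli distributions with overall mean $\bar x$ maximizes the likelihood, so the components move freely. Analyticity of the model alone therefore does not give a finite dictionary.

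## Appendix: Proofs

### Proof of Proposition 1

We first record a standard independence property, which is used several times.

**Lemma 1.** *If $g_1,\dots,g_k$ are distinct Gaussians and $Q_1,\dots,Q_k$ are polynomials with $\sum_jQ_j\varphi_{g_j}\equiv0$ on $\mathbf R^d$, then every $Q_j$ is zero.*

*Proof.* Suppose that some $Q_j$ is nonzero. For $u$ outside a proper algebraic subset of $\mathbf R^d$, the pairs $(-u^\top\Sigma_j^{-1}u,\;u^\top\Sigma_j^{-1}\mu_j)$ are distinct, and $Q_j(u)\ne0$ whenever $Q_j\neq0$. Among the indices with $Q_j\ne0$, take the one whose pair is lexicographically largest. Its term dominates all others at the point $tu$ as $t\to+\infty$, so the sum does not vanish. ∎

*Proof of Proposition 1.* Consider the equation
$$
\theta=\tfrac45\tanh\frac{\theta}{4/5-\theta^2}.
$$
At $\theta=4/5$ the right side is smaller than the left. At $\theta=1/2$ it is larger, because $\tanh\frac{10}{11}\ge\frac{10}{11}-\frac13\left(\frac{10}{11}\right)^3>\frac58$. Hence there is a root $\theta\in(1/2,4/5)$. Put $\sigma^2=4/5-\theta^2>0$ and
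$$
g_{1,2}=\big((\pm\theta,0),\ \operatorname{diag}(\sigma^2,\tfrac45)\big),\qquad g_{3,4}=\big((0,\pm\theta),\ \operatorname{diag}(\tfrac45,\sigma^2)\big).
$$
Give these four distinct Gaussians the weights $\frac12(t,t,1-t,1-t)$, where $0<t<1$.

Each sample point $z=(z_1,z_2)$ has $|z_1|=|z_2|=r$ with $r\in\{0,1\}$. At such a point,
$$
\varphi_{g_{1,2}}(z)=c(r)e^{\pm\theta z_1/\sigma^2},\qquad \varphi_{g_{3,4}}(z)=c(r)e^{\pm\theta z_2/\sigma^2},
$$
with the same factor $c(r)$ in all four cases. So $f_\eta(z)=c(r)\cosh(\theta r/\sigma^2)$ for every $t$, and the number $p_{i1}$ attached to $z$ is $\frac15\big(1+\tanh(\theta z_1/\sigma^2)\big)$.

These five numbers sum to one. The mean of the sample under them is $(\frac45\tanh(\theta/\sigma^2),0)=(\theta,0)$, and its second moment matrix is $\frac45I$. Its covariance is therefore $\operatorname{diag}(\sigma^2,\frac45)$. Thus (1) holds for $j=1$, and by symmetry for all $j$. Different values of $t$ give different densities by Lemma 1. ∎

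### Proof of Theorem 1

We use three published results. A set or map is *definable* if it is first-order definable, with real parameters, in $(\mathbf R,<,+,\cdot,\exp)$.

**Proposition 2 ([2, Theorem 3]).** *Let $r\ge1$, and let $\xi_1,\dots,\xi_r$ be real-analytic functions on an open interval that are linearly independent over $\mathbf Q$ modulo constants. Then $\mathbf R(\xi_1,\dots,\xi_r,e^{\xi_1},\dots,e^{\xi_r})$ has transcendence degree at least $r+1$ over $\mathbf R$.*

**Proposition 3 ([28], [8], [7, Chapter 4]).** *Every definable set is a finite union of connected real-analytic submanifolds. Projections and closures do not increase the dimension of a definable set. If a definable map has image of dimension at most $a$ and fibers of dimension at most $b$, then its domain has dimension at most $a+b$. A definable subset of $\mathbf R^N$ has dimension less than $N$ exactly when its interior is empty, and it is then Lebesgue null.*

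**Proposition 4 ([15], [10]).** *The common zero set in $\mathbf R^N$ of finitely many polynomials of degree at most $\beta$ in $z_1,\dots,z_N,e^{z_1},\dots,e^{z_N}$ has at most $2^{O(N^2)}\beta^{O(N)}$ connected components.*

The main step is the following algebraic lemma. The end of its proof is the argument showing that the reciprocal of a linear space does not meet its orthogonal complement; compare [23].

**Lemma 2.** *Let $K\subset E$ be fields of characteristic zero. Let $R\in K^{n\times k}$, let $\lambda_1,\dots,\lambda_n$ be nonzero elements of $E$, and put $\rho_j=\sum_i\lambda_iR_{ij}$. Assume that*

*(i) there is $s\in E^k$ with $1/\lambda_i=\sum_jR_{ij}s_j$ for all $i$;*

*(ii) there are an integer $a\ge1$ and polynomials $B_j$ over $K$, of degree less than $a$, with $\rho_j^{\,a}=B_j(\lambda_1,\dots,\lambda_n)$ for all $j$.*

*Then every $\lambda_i$ is algebraic over $K$.*

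*Proof.* Suppose that $\lambda_1$, say, is transcendental over $K$. Then $1/\lambda_1$ generates a prime ideal of $K[1/\lambda_1]$. By Chevalley's extension theorem [9, Theorem 3.1.1], there is a valuation ring $O$ of $E$ that contains $K$ and whose maximal ideal $\mathfrak m$ contains $1/\lambda_1$. The residue field $\kappa=O/\mathfrak m$ is an extension of $K$. We write $\bar u$ for the residue of $u\in O$.

Divisibility with respect to a valuation ring is a total preorder. So there is an index $h$ with $u_i:=\lambda_i/\lambda_h\in O$ for all $i$. Then $1/\lambda_h=u_1/\lambda_1\in\mathfrak m$. Let $I=\{i:\bar u_i\neq0\}$, which contains $h$, and let $R_I$ consist of the rows of $R$ indexed by $I$.

A monomial $\lambda^\alpha$ of degree less than $a$ satisfies $\lambda^\alpha/\lambda_h^a=u^\alpha\lambda_h^{|\alpha|-a}\in\mathfrak m$. By (ii), $(\rho_j/\lambda_h)^a\in\mathfrak m$. Since $\rho_j/\lambda_h=\sum_iu_iR_{ij}$ lies in $O$, it lies in $\mathfrak m$. Hence
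$$
\sum_{i\in I}\bar u_iR_{ij}=0\qquad\text{for all }j .
$$
Thus $(\bar u_i)_{i\in I}$ is in the left kernel of $R_I$ over $\kappa$. As $R_I$ has entries in $K$, this kernel is spanned by vectors $b\in K^I$ with $b^\top R_I=0$.

For each such $b$, condition (i) gives
$$
\sum_{i\in I}\frac{b_i}{u_i}=\lambda_h\,b^\top R_Is=0 .
$$
The $u_i$ with $i\in I$ are units of $O$, so we may take residues and obtain $\sum_{i\in I}b_i/\bar u_i=0$. By linearity, this holds for every $b$ in the left kernel over $\kappa$. The choice $b=(\bar u_i)_{i\in I}$ gives $|I|=0$ in $\kappa$. This is impossible, since $I$ is nonempty and $\kappa$ has characteristic zero. ∎

Next we apply the lemma along a curve of solutions. Let $Z_k$ be the set of tuples $(w_j,g_j)_{j=1}^k$ with $w_j\ge0$ and $\sum_jw_j=1$, such that every $g_j$ is stationary for the vector $F$ given by $F_i=\sum_jw_j\varphi_{g_j}(x_i)$. Components may repeat, and those of weight zero are also required to be stationary.

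**Lemma 3.** *Along any real-analytic map from an open interval into $Z_k$, the Gaussians $g_1,\dots,g_k$ and the vector $F$ are constant.*

*Proof.* We regard all quantities as elements of the fraction field $\mathcal M$ of the ring of real-analytic functions on the interval. Put
$$
q_{ij}=(x_i-\mu_j)^\top\Sigma_j^{-1}(x_i-\mu_j),\qquad y_{ij}=\tfrac12(q_{i1}-q_{ij}),\qquad R_{ij}=e^{y_{ij}},
$$
and let $K\subset\mathcal M$ be the field generated over $\mathbf R$ by the $R_{ij}$. Put also
$$
\lambda_i=\frac{(2\pi)^{-d/2}e^{-q_{i1}/2}}{nF_i},\qquad \rho_j=\sqrt{\det\Sigma_j},\qquad p_{ij}=\frac{\varphi_{g_j}(x_i)}{nF_i}=\frac{\lambda_iR_{ij}}{\rho_j}.
$$
The first equation in (2) says that $\rho_j=\sum_i\lambda_iR_{ij}$. The definition of $F$ says that $\sum_jw_jp_{ij}=1/n$. This is condition (i) of Lemma 2, with $s_j=nw_j/\rho_j$.

To check (ii), write $S_j=S(g_j,F)$. The first two equations in (2) give
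$$
\rho_j^2S_j=\rho_j\sum_i\lambda_iR_{ij}x_ix_i^\top-\Big(\sum_i\lambda_iR_{ij}x_i\Big)\Big(\sum_i\lambda_iR_{ij}x_i\Big)^{\!\top}.
$$
Both $\rho_j^2$ and the entries of this matrix are quadratic forms in $\lambda$ with coefficients in $K$. Since $\Phi$ is affine, the same is true of the entries of $\rho_j^2\Sigma_j=\rho_j^2\Phi(S_j)$. Therefore
$$
\rho_j^{2d+2}=\det(\rho_j^2\Sigma_j)=B_j(\lambda),
$$
where $B_j$ is a polynomial over $K$ of degree at most $2d$. This is (ii) with $a=2d+2$.

By Lemma 2, the $\lambda_i$ are algebraic over $K$. So are $\rho_j$, $p_{ij}$, $y_{ij}$ and the entries of $\mu_j$ and $\Sigma_j$, all of which lie in $K(\lambda)$.

Choose among the $y_{ij}$ a basis $\xi_1,\dots,\xi_r$ of their $\mathbf Q$-span modulo constants. Then
$$
y_{ij}=\text{const}+\sum_{l=1}^r\nu_{ijl}\,\xi_l,\qquad \nu_{ijl}\in\mathbf Q. \tag{4}
$$
A positive integer power of each $R_{ij}$ is a constant times a Laurent monomial in $e^{\xi_1},\dots,e^{\xi_r}$. Hence $K$ has transcendence degree at most $r$ over $\mathbf R$. All the $\xi_l$ and $e^{\xi_l}$ are algebraic over $K$, so Proposition 2 forces $r=0$.

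It follows that $K=\mathbf R$. An analytic function on an interval that is algebraic over $\mathbf R$ is constant. Thus $p_{ij}$, $\mu_j$ and $\Sigma_j$ are constant, and so is $F_i=\varphi_{g_1}(x_i)/(np_{i1})$. ∎

*Proof of Theorem 1.* The set $Z_k$ is definable, so it is a finite union of connected analytic submanifolds. By Lemma 3, the map $(g_1,\dots,g_k,F)$ is locally constant on each of them, and hence constant. It therefore takes finitely many values on $Z_k$. Take $k=n+1$, and let $\mathcal D$ and $\mathcal F$ be the sets of values of $g_{n+1}$ and of $F$ on $Z_{n+1}$.

Let $G$ be any fixed point, and let $V$ be the set of vectors $(\varphi_g(x_i))_{i=1}^n$ with $g$ stationary for $F_G$. The vector $F_G$ is the mean of an integrable random vector with values in $V$, so it lies in the convex hull of $V$. Moreover, $V$ lies in the hyperplane $\sum_iv_i/(nF_{G,i})=1$. By Carathéodory's theorem, $F_G$ is a convex combination of the vectors of $n$ stationary Gaussians, possibly with repetitions. Appending any Gaussian $g$ that is stationary for $F_G$, with weight zero, gives a point of $Z_{n+1}$. Hence $F_G\in\mathcal F$ and $g\in\mathcal D$. In particular, $G$ is supported on $\mathcal D$.

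It remains to bound the two cardinalities. With $k=n+1$, introduce $N=O(n^2)$ real variables $u_{ij},a_i,b_j,v_j$, and abbreviate
$$
p_{ij}=e^{u_{ij}},\qquad \mu_j=\sum_ip_{ij}x_i,\qquad \Sigma_j=\Phi\Big(\sum_ip_{ij}x_ix_i^\top-\mu_j\mu_j^\top\Big).
$$
Consider the system
$$
\sum_ip_{ij}=1,\qquad \sum_jv_j^2p_{ij}=\frac1n,\qquad \det\Sigma_j=e^{2b_j},
$$
$$
2(u_{ij}-a_i+b_j)\det\Sigma_j+(x_i-\mu_j)^\top\operatorname{adj}(\Sigma_j)(x_i-\mu_j)=0 .
$$
These equations have degree at most $2d+1$ in the variables and their exponentials. By Proposition 4, the solution set has at most $2^{Cn^4}d^{Cn^2}$ connected components.

Each $\Sigma_j$ is invertible on the solution set, so its signature is constant on each component. Consider the components on which all $\Sigma_j$ are positive definite. Put $w_j=v_j^2$ and $F_i=(2\pi)^{-d/2}e^{-a_i}/n$. The last equation then reads $p_{ij}=\varphi_{g_j}(x_i)/(nF_i)$, and the union of these components maps continuously onto $Z_k$. Since $(g_1,\dots,g_k,F)$ takes finitely many values, it is constant on each component. This gives the bound. ∎

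*Proof of Corollary 1.* For $F\in\mathcal F$, the fixed points with fitted vector $F$ are the probability measures $G$ on the finite set $\{g\in\mathcal D:g\text{ is stationary for }F\}$ that satisfy the linear equations $F_G=F$. They form a polytope, and different $F$ give disjoint polytopes. The log-likelihood on this polytope is $\sum_i\log F_i$. A non-trivial critical point of order $k$ uses $k$ different elements of $\mathcal D$. ∎

### Proof of Theorem 2

Let $Z_k'$ be the set of tuples $(\Sigma,(w_j,\mu_j)_{j=1}^k)$ with $w_j\ge0$ and $\sum_jw_j=1$ that satisfy the following conditions. With $g_j=(\mu_j,\Sigma)$, $F_i=\sum_jw_j\varphi_{g_j}(x_i)$ and $S_j=S(g_j,F)$, every $g_j$ satisfies the first two equations in (2), and $\Sigma=\varepsilon I+\sum_jw_jS_j$. We first prove the analogue of Lemma 3.

**Lemma 4.** *Along any real-analytic map from an open interval into $Z_k'$, the Gaussians $g_1,\dots,g_k$ and the vector $F$ are constant.*

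*Proof.* Define $\mathcal M$, $p_{ij}$, $q_{ij}$, $y_{ij}$, $R_{ij}$, $K$, $\xi_l$ and $\nu_{ijl}$ as in the proof of Lemma 3, and put $z_l=e^{\xi_l}$. This time let $\lambda_i=p_{i1}$. The covariances agree, so $p_{ij}=\lambda_iR_{ij}$, and
$$
\sum_i\lambda_iR_{ij}=1,\qquad \sum_jw_jp_{ij}=\frac1n. \tag{5}
$$
Lemma 2 applies with $s_j=nw_j$, $a=1$ and $B_j=1$. Hence $\lambda_i$, $p_{ij}$ and the entries of $\mu_j$ and $S_j$ are algebraic over $K$.

Let $\tau$ be the transcendence degree of $K$ over $\mathbf R$, and let $\tau'$ be that of $K(\Sigma)$ over $K$. We claim that
$$
\tau+\tau'\le r. \tag{6}
$$
Put $E=K(\lambda,w)\subset\mathcal M$. This field contains the $y_{ij}$ and the entries of $\Sigma$. Choose $\tau'$ entries of $\Sigma$ that are algebraically independent over $K$, and extend them to a transcendence basis of $E$ over $K$. The partial derivatives with respect to these $\tau'$ entries span a $\tau'$-dimensional $E$-vector space $\mathcal V$ of derivations of $E$. Every $D\in\mathcal V$ annihilates the elements algebraic over $K$, and $D\Sigma\ne0$ unless $D=0$. Applying $D$ to (5) and to the formula for $\Sigma$ gives
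$$
\sum_jp_{ij}\,Dw_j=0,\qquad D\Sigma=\sum_j(Dw_j)S_j. \tag{7}
$$

Define an $E$-linear map $L:\mathcal V\to E^r$ by $L(D)_l=\sum_{i,j}p_{ij}(Dw_j)\nu_{ijl}$. By (4) and (7),
$$
\begin{aligned}
\sum_lL(D)_l\,D\xi_l&=\sum_{i,j}p_{ij}(Dw_j)\,Dy_{ij}=-\tfrac12\sum_{i,j}p_{ij}(Dw_j)\,Dq_{ij}\\
&=-\tfrac12\sum_j(Dw_j)\operatorname{tr}\big(D(\Sigma^{-1})S_j\big)=\tfrac12\operatorname{tr}\big(\Sigma^{-1}(D\Sigma)\Sigma^{-1}(D\Sigma)\big).
\end{aligned}
$$
Here $D\Sigma$ is a symmetric matrix of real meromorphic functions, and $\Sigma$ is positive definite at each point of the interval. So the last expression is nonzero whenever $D\neq0$. Thus $L$ is injective, and $L(\mathcal V)$ has dimension $\tau'$.

Now choose $\tau$ of the $z_l$ that form a transcendence basis of $K$ over $\mathbf R$. Let $\partial$ be one of the corresponding partial derivatives, extended to a derivation of $E$. The first equation in (5) gives
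$$
\sum_ip_{ij}\Big(\frac{\partial\lambda_i}{\lambda_i}+\frac{\partial R_{ij}}{R_{ij}}\Big)=0 .
$$
Multiply by $Dw_j$ and sum over $j$. The terms containing $\partial\lambda_i$ vanish by (7). The multiplicative relations that follow from (4) give $\partial R_{ij}/R_{ij}=\sum_l\nu_{ijl}\,\partial z_l/z_l$. Therefore
$$
\sum_lL(D)_l\,\frac{\partial z_l}{z_l}=0\qquad\text{for all }D\in\mathcal V .
$$
The $\tau$ vectors $(\partial z_l/z_l)_{l=1}^r$ are linearly independent, as one sees from the coordinates indexed by the chosen basis. They annihilate a $\tau'$-dimensional subspace of $E^r$, which proves (6).

All the $\xi_l$ and $z_l$ are algebraic over $K(\Sigma)$. By (6) and Proposition 2, we must have $r=0$. Then (6) gives $\tau=\tau'=0$. So $\Sigma$, $\mu_j$ and $p_{ij}$ are algebraic over $\mathbf R$ and hence constant, and $F$ is constant as well. ∎

*Proof of Theorem 2.* By Lemma 4 and Proposition 3, the tuple $(g_1,\dots,g_k,F)$ takes finitely many values on each $Z_k'$. Put $k=n+d(d+1)/2+2$, and let $G$ be a tied fixed point with covariance $\Sigma$. Let $T$ be the set of Gaussians with covariance $\Sigma$ that satisfy the first two equations in (2) for $F_G$, so that $G(T)=1$.

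The matrices $S(g,F_G)$ are bounded for $g\in T$. By Carathéodory's theorem, the $G$-mean of $\big((\varphi_g(x_i))_i,\,S(g,F_G)\big)$ is a convex combination of its values at $k-1$ elements of $T$. Appending any $g\in T$ with weight zero gives a point of $Z_k'$ with fitted vector $F_G$. Hence $g$ and $F_G$ belong to finite sets that do not depend on $G$. ∎

### Proof of Theorem 3

First we bound the number of zeros in one dimension. The argument is that of Kalai, Moitra and Valiant [13]. We include it to cover equal variances and zeros without a change of sign.

**Lemma 5.** *A nonzero linear combination $h$ of $k$ univariate Gaussian densities has at most $2k-2$ distinct real zeros.*

*Proof.* For a finite signed measure $\nu$ on $\mathbf R$, let $\operatorname{sc}(\nu)$ be the supremum of those $b$ for which there are Borel sets $A_0<\dots<A_b$ whose masses alternate in sign. Adding a point mass affects at most one of these sets, so it raises $\operatorname{sc}$ by at most two. Convolution with a Gaussian does not raise $\operatorname{sc}$, by total positivity [14, Chapter 5].

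Write $h=\sum_jc_j\varphi_{g_j}$, with means $\mu_j$ and variances $t_1\ge\dots\ge t_k$. Define
$$
\nu_1=c_1\delta_{\mu_1},\qquad \nu_{j+1}=\nu_j*N(0,t_j-t_{j+1})+c_{j+1}\delta_{\mu_{j+1}} .
$$
Then $h$ is the density of $\nu_k*N(0,t_k)$. So every such combination has at most $2k-2$ sign changes.

Suppose that $h$ has $2k-1$ distinct zeros. They are isolated, since $h$ is analytic. Say that $N_0$ of them are crossings, $N_+$ are local minima and $N_-$ are local maxima. Replacing $h$ by $-h$ if necessary, assume $N_+\ge N_-$. For small $\epsilon>0$, the combination $h-\epsilon\varphi_{g_1}$ has at least $N_0+2N_+\ge2k-1$ sign changes, a contradiction. ∎

Next we state the dimension count of [25, 31] in the form that we need.

**Lemma 6.** *Let $A$ be a definable set with $\dim A<n$. Let $h:A\times\mathbf R^d\to\mathbf R^e$ be definable, with each $h(u,\cdot)$ analytic and not identically zero. Then there is a closed null set in $\mathbf R^{nd}$ such that, for every sample outside it and every $u\in A$, some $h(u,x_i)$ is nonzero.*

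*Proof.* The zero set of $h(u,\cdot)$ has empty interior, so its dimension is at most $d-1$. By Proposition 3, the set of $(u,x_1,\dots,x_n)$ with $h(u,x_i)=0$ for all $i$ has dimension at most $\dim A+n(d-1)<nd$. The closure of its projection to $\mathbf R^{nd}$ is the required null set. ∎

*Proof of Theorem 3.* By Theorem 1, a critical point has finitely many possible tuples $(g_1,\dots,g_k,F)$. Its weights solve $\sum_jw_j\varphi_{g_j}(x_i)=F_i$ for all $i$. It therefore suffices to show that the $k$ vectors $(\varphi_{g_j}(x_i))_{i=1}^n$ are linearly independent at every non-trivial critical point.

In case (a), this follows from Lemmas 1 and 5.

In case (b), apply Lemma 6 to $h=\sum_jc_j\varphi_{g_j}$, where the $g_j$ are distinct and $c$ is a unit vector. These parameters form a definable set of dimension $m<n$, and $h\not\equiv0$ by Lemma 1.

In case (c), only $k=2$ needs an argument. A dependence would make the probability vectors $(p_{i1})_i$ and $(p_{i2})_i$ proportional, hence equal. Then (1) gives $g_1=g_2$. ∎

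### Proof of Theorem 4

Identify the non-trivial parameters of order $k$ with an open set $\Theta\subset\mathbf R^m$. For $\eta\in\Theta$ and a unit vector $v\in\mathbf R^m$, consider the score
$$
s_{\eta,v}(z)=\partial_v\log f_\eta(z),\qquad z\in\mathbf R^d .
$$
We first check that it is not constant in $z$. Denote derivatives in the direction $v$ by a dot. If $s_{\eta,v}\equiv c$, then
$$
\sum_j\big(\dot w_j-cw_j+w_j\,\partial_v\log\varphi_{g_j}\big)\varphi_{g_j}\equiv0 .
$$
Each bracket is a polynomial in $z$ of degree at most two, so it vanishes by Lemma 1. Its quadratic and linear parts show that $\Sigma_j^{-1}$ and $\Sigma_j^{-1}\mu_j$ have zero derivative, so $\dot g_j=0$. Its constant part then gives $\dot w_j=cw_j$. Summing over $j$ gives $c=0$, and so $v=0$, a contradiction.

Apply Lemma 6 to the functions $\nabla_zs_{\eta,v}$. Their parameters $(\eta,v)$ form a definable set of dimension $2m-1<n$. We obtain an open set $U\subset\mathbf R^{nd}$ of full measure such that, for all $x\in U$ and all $(\eta,v)$, some $\nabla_zs_{\eta,v}(x_i)$ is nonzero.

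Define $\Psi:U\times\Theta\to\mathbf R^m$ by $\Psi(x,\eta)=\nabla_\eta\ell$. Since $\nabla_{x_i}(v^\top\Psi)=\nabla_zs_{\eta,v}(x_i)$, the derivative of $\Psi$ with respect to $x$ is surjective everywhere. Thus $0$ is a regular value of $\Psi$. By the parametric transversality theorem [16, Theorem 6.35], $0$ is a regular value of $\Psi(x,\cdot)$ for almost every $x\in U$. For these samples the Hessian of $\ell$ is nonsingular at every critical point in $\Theta$. ∎

*Proof of Corollary 2.* Let $H$ be the Hessian of $\ell$ at the critical point. The Jacobian of the EM map there is $I+J^{-1}H$, where the complete-data information $J$ is positive definite and the missing information $J+H$ is positive semidefinite [6]. This Jacobian is similar to the positive semidefinite matrix $I+J^{-1/2}HJ^{-1/2}$.

If $H$ is negative definite, the point is a strict local maximum and all eigenvalues of the Jacobian lie in $[0,1)$, which gives local linear convergence. Otherwise $H$, being nonsingular, has a positive eigenvalue, and the Jacobian has an eigenvalue larger than one. ∎
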